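# A Short Proof of the Necessity of Irrelevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold and Long (2012) exhibited learning problems on which a vote over mostly irrelevant variables has error tending to $0$. On the same problems, every algorithm whose hypotheses contain an expected fraction at least $\lambda$ of relevant variables has error at least $\lambda/4-o(1)$. This paper proves the lower bound in about a page, with $\lambda/2$ in place of $\lambda/4$. The proof exchanges one relevant variable with one irrelevant variable, and uses Hoeffding's inequality and the Cauchy–Schwarz inequality once each. We also give a short derivation of the accompanying upper bounds, in a slightly stronger form.

**Keywords:** Feature Selection, Lower Bounds, Change of Measure

## 1. Introduction

One might hope that whenever an accurate classifier can be learned, it can be learned using mainly variables that carry information about the label. Helmbold and Long (2012) showed that this is false. Their sources have $N$ boolean variables that are independent given the label. Of these, $K$ predict the label with advantage $\gamma$, and the rest are fair coins. The learner sees $m$ examples. With $L=\ln(1/\gamma)$, their separation takes place as $\gamma\to0$ with

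$$
K=\gamma^{-2}\exp(L^{1/3}),\qquad N=K\exp(L^{1/4}),\qquad m=2\ln(32)/\gamma^2 . \tag{1}
$$

Here a simple learned vote, nearly all of whose variables are irrelevant, has error tending to $0$. Call an algorithm $\lambda$-exclusive if, in expectation, at least a fraction $\lambda$ of the variables in its hypothesis are relevant. Their main theorem (Theorem 13 in their paper) says that every such algorithm has error at least $\lambda/4-o(1)$, whatever the form of its hypotheses.

Our Theorem 5 gives the bound $\lambda/2-o(1)$ for the same parameters and algorithms. A classifier with $o(1/\gamma^2)$ variables is barely better than guessing, so the task is to show that larger hypotheses are mostly irrelevant.

To do so, take a random relevant variable $I$ and a random irrelevant variable $J$, and let $a_I$ and $a_J$ count their agreements with the training labels. Exchanging their roles changes the probability of the sample by exactly the factor

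$$
\left(\frac{1+2\gamma}{1-2\gamma}\right)^{a_J-a_I}.
$$

By Hoeffding's inequality this factor is rarely very small. Apart from that rare event, no algorithm can favor $I$ over $J$ by enough to offset the far greater number of irrelevant variables.

**Relationship to Previous Work.** The only earlier proof of the theorem that we know is the original one. It proceeds in four stages.

1. It shows that the posterior probability of relevance increases with the empirical edge, and uses this to compare any hypothesis with the top-ranked variables.
2. It chooses a critical edge and estimates binomial tails there from both sides. The leading exponents must cancel, and the lower estimate comes from the Berry–Esseen inequality.
3. It applies Chebyshev's inequality several times to turn these estimates into bounds on numbers of variables and on their ratio.
4. It bounds the error using the optimality of majority votes, Slud's inequality and a Gaussian tail estimate.

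The exchange argument (Lemma 6) replaces the first three stages. It needs no ranking of the variables, no lower bound on a tail probability, and no concentration for the number of selected variables. The fourth stage is replaced by Le Cam's classical comparison of the total variation and Hellinger distances (see Tsybakov, 2009, Section 2.4), whose short proof we include.

We keep Helmbold and Long's contrast between small and large hypotheses. We also keep their random choice of the relevant set, which they credit to Ehrenfeucht et al. (1989). The likelihoods of two exchanged variables already appear in the proof of their Lemma 16, which uses only the sign of the difference. Our simplification comes from using the size of the ratio.

The general techniques are well established. Changing measure on an event where the likelihood ratio is bounded is familiar from Lai and Robbins (1985), and exchanging good and bad coordinates is used in bandit lower bounds (see Simchowitz et al., 2017). Inequality (8) below has the form used in approximate differential privacy (Dwork et al., 2006). Barber et al. (2020) use a truncated likelihood ratio for a swap to bound the false discovery rate of knockoff methods from above.

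Donoho and Jin (2008) describe a Gaussian regime in which the best threshold classifier selects mostly useless features. Abraham et al. (2021) and Butucea et al. (2023) prove lower bounds for arbitrary selection rules, under losses that count false and missed discoveries. In the present problem it is not enough to know that most relevant variables are missed, since a vanishing fraction of them can support accurate prediction.

For the upper bounds we treat the learned vote as a sum of terms that are independent over the training and test data together. Berend and Kontorovich (2013, Section 4.1) do this for a different weighting rule.

Sections 2 and 3 give the tail bounds and the model, and Section 4 proves the upper bounds. Section 5 contains the whole proof of the main theorem and does not depend on Section 4. Section 6 treats other parameter values.

## 2. Tail bounds

We use two inequalities. Only the first is needed for the lower bound.

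- (Hoeffding, 1963.) If $U$ is a sum of $\ell$ independent random variables, each confined to an interval of length $1$, then for all $z\ge0$,
$$
\mathbb P[U-\mathbb E U\ge z]\le e^{-2z^2/\ell}. \tag{2}
$$

- (See Appendix A.) Let $Z_1,\dots,Z_N$ be independent with values in $\{-1,0,1\}$. If $\sum_i\mathbb E Z_i\ge\mu>0$ and $\sum_i\mathbb E Z_i^2\le v$, then
$$
\mathbb P\Big[\sum_i Z_i\le0\Big]\le e^{-\mu^2/(2v)}. \tag{3}
$$

## 3. Sources with relevant and irrelevant variables

Let $1\le K<N$ and $0<\gamma<1/2$. A *source* has a set $\mathcal R\subset\{1,\dots,N\}$ of $K$ *relevant* variables. It produces examples $(x,y)\in\{0,1\}^N\times\{0,1\}$ as follows.

- The label $y$ is a fair coin, and $x_1,\dots,x_N$ are independent given $y$.
- Given $y$, a relevant variable equals $y$ with probability $1/2+\gamma$ or $1/2-\gamma$. The sign for each variable is part of the source.
- Given $y$, every other variable equals $y$ with probability $1/2$.

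A *sample* $S$ consists of $m$ independent examples, and $a_i=a_i(S)$ is the number of them with $x_i=y$. For a fixed source, the events $x_i=y$ are mutually independent across all variables and examples.

The error of a classifier $f:\{0,1\}^N\to\{0,1\}$ is $\operatorname{err}(f)=\mathbb P[f(x)\ne y]$. An algorithm $A$, possibly randomized, maps $S$ to a classifier $A(S)$. Its *expected error* is $\mathbb E\operatorname{err}(A(S))$. Formulas for $K$, $N$ and $m$ are rounded up to integers.

## 4. Learning

For $\beta\ge0$, the classifier $\mathcal M_\beta$ of Helmbold and Long is a majority vote in which variable $i$ has weight

$$
W_i=\mathbf 1\{a_i\ge(1/2+\beta)m\}-\mathbf 1\{a_i\le(1/2-\beta)m\}.
$$

Weight $-1$ means that the complement of the variable votes. Ties receive a fixed default label.

**Theorem 1.** *Let $0\le\beta\le\gamma$, and put*

$$
\theta=\max\{0,\,1-2e^{-2(\gamma-\beta)^2m}\},\qquad v=\min\{N,\,K+2Ne^{-2\beta^2m}\}.
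$$

*On every source, $\mathcal M_\beta$ has expected error at most $\exp(-2\gamma^2K^2\theta^2/v)$.*

**Proof.** We may assume $\theta>0$. Complementing a variable throughout changes no prediction, so we may also take all the signs in the source to be positive.

Let $T_i=1$ if variable $i$ equals the label of the test example, and $T_i=-1$ otherwise. The products $Z_i=W_iT_i$ are independent, and a mistake requires $\sum_iZ_i\le0$.

For an irrelevant variable, $\mathbb E Z_i=0$, and (2) gives $\mathbb E Z_i^2\le2e^{-2\beta^2m}$. For a relevant variable, (2) gives

$$
\mathbb E Z_i=2\gamma\,\mathbb E W_i\ge2\gamma\big(1-2\,\mathbb P[a_i\le(1/2+\beta)m]\big)\ge2\gamma\theta .
$$

Since also $Z_i^2\le1$ for every $i$, inequality (3) applies with $\mu=2\gamma K\theta$. ∎

Using $v\le K+2Ne^{-2\beta^2m}$ gives Theorem 3 of Helmbold and Long, with better constants and no factor $1+o(1)$.

Using $v\le N$ gives their Theorem 8. Indeed, let $\beta\le c\gamma$ for a constant $c<1$. If $m\ge\ln(32)/(2(1-c)^2\gamma^2)$, then $\theta\ge15/16$ and the error is at most $\exp(-\gamma^2K^2/N)$. If $\gamma^2m\to\infty$, then $\theta\to1$ and the exponent improves by a factor $2-o(1)$.

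**Corollary 2.** *Let $\gamma\to0$, $K=o(N)$, $m=2\ln(32)/\gamma^2$ and $0\le\beta\le\gamma/2$. Then $\mathcal M_\beta$ has expected error at most $\exp(-\gamma^2K^2/N)$, and its expected fraction of irrelevant variables tends to $1$.*

**Proof.** The error bound is the case $c=1/2$ above. An irrelevant variable votes whenever $|a_i-m/2|>\gamma m/2$. These events are independent, and by the central limit theorem their probability tends to a constant $q>0$. By Chebyshev's inequality, with probability tending to $1$, at least $q(N-K)/2$ irrelevant variables vote. At most $K=o(N)$ relevant ones do. ∎

The error is thus smaller than every power of $\gamma$ when $\gamma^2K^2/N=\omega(L)$. This holds under (1), where $\gamma^2K^2/N\sim\exp(L^{1/3}-L^{1/4})$.

## 5. Lower bound

We now turn to arbitrary algorithms and hypotheses.

**Definition 3.** $V(f)$ is the set of variables on which the function $f$ depends.

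**Definition 4.** Write $V=V(A(S))$ and $F=|V\cap\mathcal R|/|V|$. When $V$ is empty, $F$ may be given any value in $[0,1]$. Algorithm $A$ is *$\lambda$-exclusive* if $\mathbb E F\ge\lambda$ on every source with the parameters under consideration.

Helmbold and Long require this inequality for all values of $N$, $K$, $\gamma$ and $m$, so their $\lambda$-exclusive algorithms satisfy Definition 4.

**Theorem 5.** *Let $K$, $N$ and $m$ be given by (1). For every $\lambda>0$ and every $\lambda$-exclusive algorithm $A$, there is a source on which $A$ has expected error at least $\lambda/2-o(1)$ as $\gamma\to0$. The $o(1)$ term depends only on $\gamma$.*

Choose $\mathcal R$ uniformly among the sets of size $K$, make all signs positive, and then draw $S$. Expectations below include the choice of $\mathcal R$. It suffices to bound this average error from below, since some $\mathcal R$ does no better than the average. Write $b=\gamma^2m$.

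The proof uses one lemma for large hypotheses and one for small hypotheses. Neither assumes (1).

**Lemma 6.** *If $\gamma\le1/10$, then for every algorithm and all $n,u>0$,*

$$
\mathbb E\big[F\,\mathbf 1\{|V|>n\}\big]\le\frac{K}{N-K}\,e^{5b(1+u)}+\frac Kn\,e^{-bu^2}.
$$

**Lemma 7.** *On every source, every classifier $f$ has $\operatorname{err}(f)\ge1/2-\gamma\sqrt{|V(f)|}$.*

**Proof of Theorem 5.** Let $u>0$ and $n=1/(\gamma u)^2$. When $|V|\le n$, Lemma 7 gives $F\le1\le2\operatorname{err}(A(S))+2/u$. Lemma 6 covers the case $|V|>n$. Hence

$$
\lambda\le\mathbb E F\le2\,\mathbb E\operatorname{err}(A(S))+\frac2u+\frac{K}{N-K}\,e^{5b(1+u)}+u^2\gamma^2K\,e^{-bu^2}. \tag{4}
$$

Take $u=L^{1/5}$, so that $2/u\to0$. Under (1) we have $b\to2\ln32$, and the last two terms are

$$
\exp\big(-L^{1/4}+O(L^{1/5})\big)\qquad\text{and}\qquad\exp\big(-bL^{2/5}+O(L^{1/3})\big).
$$

Both tend to $0$, because $1/4>1/5$ and $2/5>1/3$. ∎

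### 5.1 Large Hypotheses Are Mostly Irrelevant

**Proof of Lemma 6.** By conditioning on the algorithm's internal randomness, we may assume that $V$ is a function of $S$. Put $w_i=1/|V|$ if $i\in V$ and $|V|>n$, and $w_i=0$ otherwise. These weights depend only on $S$. Each is at most $1/n$, and their sum is at most $1$.

Given $\mathcal R$, draw $I$ uniformly from $\mathcal R$ and $J$ uniformly from its complement, independently of each other and of $S$. Averaging first over $I$ and $J$ gives

$$
\mathbb E\big[F\,\mathbf 1\{|V|>n\}\big]=K\,\mathbb E w_I,\qquad \mathbb E w_J\le\frac1{N-K}. \tag{5}
$$

It remains to compare $w_I$ with $w_J$. Let $\rho=(1+2\gamma)/(1-2\gamma)$. For every sample $s$,

$$
\mathbb P[S=s\mid\mathcal R]=C\prod_{h\in\mathcal R}\rho^{a_h(s)}, \tag{6}
$$

where $C=2^{-m(N-K+1)}(1/2-\gamma)^{mK}$ depends on neither $\mathcal R$ nor $s$.

All possible triples $(\mathcal R,I,J)$ are equally likely. Replacing $i$ by $j$ is a bijection from the sets $\mathcal R$ that contain $i$ but not $j$ to those that contain $j$ but not $i$, and it multiplies (6) by $\rho^{a_j(s)-a_i(s)}$. So for $i\ne j$,

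$$
\mathbb P[S=s,\,I=i,\,J=j]=\rho^{a_i(s)-a_j(s)}\;\mathbb P[S=s,\,I=j,\,J=i]. \tag{7}
$$

Let $t=(1+u)\gamma m$. Multiply (7) by $w_i(s)$ and sum over the triples $(s,i,j)$ with $a_i(s)-a_j(s)\le t$. On the right side $i$ is the value of $J$, so the sum is at most $\rho^t\,\mathbb E w_J$. Using $w_i\le1/n$ for the remaining triples gives

$$
\mathbb E w_I\le\rho^t\,\mathbb E w_J+\frac1n\,\mathbb P[a_I-a_J>t]. \tag{8}
$$

Since $\gamma\le1/10$, we have $\rho\le1+5\gamma$, and so $\rho^t\le e^{5b(1+u)}$.

Given $(\mathcal R,I,J)$, the difference $a_I-a_J$ has mean $\gamma m$ and is a sum of $2m$ independent terms, each in an interval of length $1$. By (2), the probability in (8) is at most $e^{-(u\gamma m)^2/m}=e^{-bu^2}$. Multiplying (8) by $K$ and using (5) proves the lemma. ∎

### 5.2 Small Hypotheses Have Large Error

**Proof of Lemma 7.** Let $P_y$ be the distribution of the variables in $V(f)$ given the label $y$, and let $B=\sum_x\sqrt{P_0(x)P_1(x)}$. By independence, $B$ is a product with a factor $\sqrt{1-4\gamma^2}$ for each relevant variable in $V(f)$ and a factor $1$ for each irrelevant one. Hence $B^2\ge1-4\gamma^2|V(f)|$.

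Writing $P_1-P_0=(\sqrt{P_1}-\sqrt{P_0})(\sqrt{P_1}+\sqrt{P_0})$ and applying the Cauchy–Schwarz inequality, we get

$$
\begin{aligned}
1-2\operatorname{err}(f)&=P_1[f=1]-P_0[f=1]\le\tfrac12\sum_x|P_1(x)-P_0(x)|\\
&\le\tfrac12\sqrt{(2-2B)(2+2B)}=\sqrt{1-B^2}\le2\gamma\sqrt{|V(f)|}.
\end{aligned}
$$

This proves the lemma, and with it Theorem 5. ∎

## 6. Relaxing the choice of parameters

Inequality (4) holds for all $K<N$, all $m$ and all $\gamma\le1/10$, so the particular values in (1) are not important.

**Corollary 8.** *Write $D=\ln(N/K)$ and $b=\gamma^2m$. The conclusion of Theorem 5 holds along any sequence of parameters with*

$$
\gamma\to0,\qquad D\to\infty,\qquad b=o(D),\qquad b\ln(\gamma^2K)\le D^2/200,
$$

*with an $o(1)$ term that depends only on the parameters.*

**Proof.** Take $u=D/(10b)$ in (4), so that $u\to\infty$. The last two terms are at most $e^{5b+D/2}/(e^D-1)$ and $u^2e^{-uD/20}$, and both tend to $0$. ∎

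For example, let $K=\gamma^{-4}$ and $N=\gamma^{-5}$. By Corollary 2, $\mathcal M_0$ reaches expected error at most $e^{-1/\gamma}$ from $2\ln(32)/\gamma^2$ examples. Every $\lambda$-exclusive algorithm has worst-case expected error at least $\lambda/2-o(1)$ for any sample size $m=o(\gamma^{-2}\ln(1/\gamma))$.

## 7. Conclusions

The necessity of irrelevant variables can be seen by comparing just two variables. With about $1/\gamma^2$ examples, exchanging a relevant variable with an irrelevant one rarely changes the likelihood of the data by a factor comparable to $N/K$. Hypotheses large enough to predict well must therefore be mostly irrelevant, however their variables are chosen. This comparison proves the theorem of Helmbold and Long with twice the original constant, and it gives the finite-sample bound (4).

## Appendix A. Proof of (3)

We use the standard exponential moment method. For $z\in\{-1,0,1\}$,

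$$
e^{-\tau z}=1-z\sinh\tau+z^2(\cosh\tau-1).
$$

Choose $\tau>0$ with $\sinh\tau=\mu/v$. Then $\cosh\tau-1=\sqrt{1+\mu^2/v^2}-1\le\mu^2/(2v^2)$. Markov's inequality, independence and $1+x\le e^x$ give

$$
\mathbb P\Big[\sum_iZ_i\le0\Big]\le\prod_i\mathbb E e^{-\tau Z_i}\le\exp\big(-\mu\sinh\tau+v(\cosh\tau-1)\big)\le e^{-\mu^2/(2v)}.\qquad∎
$$
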